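\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning in Markov Games with Consistent Adversaries:\\ Induced MDPs and Short Proofs of $\sqrt T$ Policy Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen-Tang and Arora (2024) bound the policy regret of a learner in a tabular Markov game against a memory-bounded, stationary and consistent opponent. We give a one-page proof of a stronger bound that uses only the Hoeffding--Azuma inequality. Once a policy has been repeated long enough, a consistent opponent becomes part of a fixed Markov decision process, and it suffices to run optimistic value iteration with rarely refreshed estimates. The bound keeps the $\log\log T$ cost of memory and does not depend on the number of opponent actions or on the minimum visitation probability. We also give a short, independent analysis of the original algorithm, APE-OVE. For long horizons its elimination radius must include a term that appears in the original proof but not in the pseudocode, and we show by an example that the printed radius can fail.
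\end{abstract}

\section{Introduction}

An agent that learns among other agents changes how they behave. Policy regret accounts for this effect: it compares the learner with a fixed policy, evaluated against the responses that this policy would have drawn \citep{merhav,arora12}. \citet{source}, henceforth NTA, brought the notion to Markov games. They showed that bounded memory and stationarity of the opponent do not suffice for efficient learning, and they added a third condition, \emph{consistency}.

Their main result (NTA, Theorem 5) concerns a consistent opponent with memory $m$, in a game with horizon $H$, $S$ states, and $A$ and $B$ actions for the two players. It states that, once the number of episodes $T$ exceeds certain thresholds, their algorithm APE-OVE satisfies
\begin{equation}\label{eq:target}
\PR(T)=O\Big(\Big[(m-1)H^2SAB+H^{3/2}\sqrt{SAB}\,\big(HSAB+H^2+S^{3/2}AB\big)\sqrt{T\alpha/d^*}\Big]\log\log T\Big)
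\end{equation}
with probability at least $1-\delta$. Here $\alpha$ is a logarithmic complexity term and $d^*\le1$ is the minimum positive visitation probability. The proof uses fourteen lemmas, which cover maximum likelihood under bracketing, absorbing Markov games, multiplicative model approximation and reward-free exploration. We give two proofs of \eqref{eq:target} that need none of these lemmas. Each starts from a short reduction (Lemma~\ref{lem:mdp}) and can be read without the other.

\paragraph{Reduction.} Against a repeated deterministic policy, the move of a consistent opponent depends only on the current step, state and action of the learner. The opponent and the game together therefore form a single Markov decision process (MDP), in which each change of policy wastes at most $m-1$ episodes.

\paragraph{Algorithms and proofs.}
\begin{itemize}
\item \textbf{The shortest route to the bound.} We run optimistic value iteration and refresh each estimate only $O(\log\log T)$ times. The resulting guarantee (Theorem~\ref{thm:lazy}) implies \eqref{eq:target} for all parameter values. It also implies NTA's separate bound for $m=1$.
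\item \textbf{The original algorithm.} The model built by APE-OVE contains only transitions that were observed. Whatever a policy can reach in that model, it can reach in the game, and hence with probability at least $d^*$. This remark replaces the exploration analysis and yields \eqref{eq:target} for APE-OVE (Theorem~\ref{thm:ape}). One parameter has to be corrected for long horizons, because the statement is false there with the printed value (Proposition~\ref{prop:radius}).
\end{itemize}
Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Result}&\textbf{Cost of memory}&\textbf{Cost of learning}\\\hline\hline
NTA, Theorem 5 (APE-OVE)&$(m-1)H^2SAB\,\ell$&$H^{3/2}\sqrt{SAB}(HSAB+H^2+S^{3/2}AB)\sqrt{T\alpha/d^*}\,\ell$\\\hline
Theorem~\ref{thm:lazy} (Algorithm~\ref{alg:lazy})&$(m-1)H^2SA\,\ell$&$H^2\sqrt{SAT(S+\log(HSAT/\delta))}$\\\hline
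Theorem~\ref{thm:ape} (APE-OVE)&$(m-1)H^2SAB\,\ell$&$H^{3/2}\sqrt{SAB}(HSAB+H^2)\sqrt{T\alpha/d^*}\,\ell$\\\hline
\end{tabular}
\caption{The two terms of each policy regret bound, up to constants, with $\ell=\log\log T$.}\label{tab}
\end{table}

\section{Related work}

\paragraph{Policy regret in Markov games.} NTA already observe that a consistent opponent is described by $HSA$ action distributions. They estimate these separately from the transitions, whereas we merge the two. \citet{nta25} obtain $\sqrt T$ policy regret with function approximation under an Eluder-type condition. \citet{arora26} treats partially observable games by optimistic maximum likelihood over geometrically growing epochs, with a memory term $\tilde O(mH\log T)$. These works cover larger classes of games using other complexity measures, so we claim no priority for dispensing with $d^*$. Our proofs use no Eluder argument, and they retain the $m\log\log T$ term of \eqref{eq:target}. A term $m\log T$ would not imply \eqref{eq:target} when, say, $m=T^{2/3}$.

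\paragraph{Learning with few switches.} Repeating a decision in order to outlast an adversary's memory is an idea of \citet{merhav} and \citet{arora12}. Doubly exponential schedules for bandits appear in \citet{cds}, and in \citet{perchet}, who also avoid an extra $\log\log T$ factor in the regret. For MDPs, \citet{qiao} and \citet{zhang} obtain doubly logarithmic adaptivity through policy elimination and absorbing models. One could combine the theorem of \citet{qiao} with Lemma~\ref{lem:mdp}, but that would import the analysis we wish to avoid. Their algorithms fix the switching times in advance, which policy regret does not require.

The closest precedent for Algorithm~\ref{alg:lazy} is the deferred-update UCB method of \citet{dong} for multinomial logit bandits. It triggers updates by the sample count of each item and makes $O(\log\log T)$ switches per item. We carry this idea over to value iteration. The optimism argument is the standard one of \citet{jaksch} and \citet{azar}, and the union bound over the vertices of a cube follows \citet{weissman}.

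\section{Problem setup}

\paragraph{Markov games.} The game has states $\mathcal S$, learner actions $\mathcal A$ and opponent actions $\mathcal B$, of sizes $S,A,B$. Every episode starts at $s_1$ and lasts $H$ steps. At step $h$ the players choose $a_h$ and $b_h$. The learner sees $b_h$, earns $r_h(s_h,a_h,b_h)\in[0,1]$, and moves to $s_{h+1}\sim P_h(\cdot|s_h,a_h,b_h)$. The rewards are known and the kernels $P_h$ are not.

\paragraph{Policies and value functions.} As in NTA's upper bounds, the learner's class $\Pi$ consists of all deterministic Markov policies. The opponent uses Markov policies $\mu$, possibly randomized. We write $V_h^{\pi,\mu}(s)$ for the expected reward from step $h$ onward, starting at $s$. All value functions vanish at step $H+1$.

\paragraph{Adaptive adversaries.} If the learner plays $\pi^1,\dots,\pi^t$, the opponent plays $f_t(\pi^1,\dots,\pi^t)$ in episode $t$. With $[\pi]^t$ denoting $t$ copies of $\pi$, the policy regret is
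\[
\PR(T)=\max_{\pi\in\Pi}\sum_{t=1}^T\Big(V_1^{\pi,f_t([\pi]^t)}(s_1)-V_1^{\pi^t,f_t(\pi^1,\dots,\pi^t)}(s_1)\Big).
\]

\begin{defn}[NTA]\label{def:adv}
The opponent is \emph{$m$-memory bounded and stationary} if there is a map $f$ such that $f_t(\pi^1,\dots,\pi^t)=f(\pi^{t-m+1},\dots,\pi^t)$ for all $t\ge m$. It is also \emph{consistent} if, for each $(h,s)$, the distribution $f(\pi^1,\dots,\pi^m)_h(\cdot|s)$ depends on the policies only through $\pi^1_h(s),\dots,\pi^m_h(s)$.
\end{defn}

Throughout, the opponent satisfies Definition~\ref{def:adv}, and the learner knows $m\ge1$, $T\ge4$ and $\delta\in(0,1)$. Nothing is assumed about $f_t$ for $t<m$.

\paragraph{Additional notation.} A \emph{triple} is $x=(h,s,a)$, and an \emph{outcome} of a visit to it is a pair $(b,s')$. For a signed measure $q$ on outcomes and a function $v$ on states, put
\[
\ip{q}{r_x+v}=\sum_{b,s'}q(b,s')\big(r_h(s,a,b)+v(s')\big).
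\]
Let $V_h^\pi=V_h^{\pi,f([\pi]^m)}$, let $\pi^*$ maximize $V_1^\pi(s_1)$, and let $\gap(\pi)=V_1^{\pi^*}(s_1)-V_1^\pi(s_1)$. The symbol $\lesssim$ hides a constant factor.

\section{A single-agent reduction for consistent adversaries}\label{sec:red}

Call episode $t$ \emph{settled} if $t\ge m$ and $\pi^{t-m+1}=\dots=\pi^t$. The learner knows whether an episode is settled before playing it.

\begin{lemma}[Induced MDP]\label{lem:mdp}
There are distributions $g_x$ on $\mathcal B$, one for each triple $x=(h,s,a)$, such that the laws $q_x(b,s')=g_x(b)P_h(s'|s,a,b)$ have the following properties.
\begin{enumerate}
\item In a settled episode, the outcome of a visit to $x$ has law $q_x$ given the past. Moreover, $V_h^\pi(s)=\ip{q_x}{r_x+V^\pi_{h+1}}$ for every $\pi\in\Pi$ and $x=(h,s,\pi_h(s))$.
\item For any set $I$ of settled episodes, $\PR(T)\le H(T-|I|)+\sum_{t\in I}\gap(\pi^t)$.
\end{enumerate}
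\end{lemma}
The proof is in Appendix~\ref{app:red}. We call the process with outcome laws $q_x$ the \emph{induced MDP}.

\section{Efficient algorithms for learning against consistent adversaries}\label{sec:alg}

\subsection{Optimism with rarely refreshed estimates}

\paragraph{Algorithm.} Set
\[
L=S+\log\frac{4HSAT}{\delta},\qquad \tau=\frac{T}{SA},\qquad \lambda_j=\tau\,4^{-j}\,2^{-2^j},\qquad G=\{\lceil\lambda_j\rceil:j\ge0\}.
\]
Since $\lceil\lambda_j\rceil=1$ for $j\ge\log_2\log_2T$, we have $|G|\le\lceil\log_2\log_2T\rceil+1$. Algorithm~\ref{alg:lazy} refreshes the estimate at a triple only when its sample count hits the grid $G$.

\begin{algorithm}[h]
\caption{Optimistic value iteration with rare refreshes}\label{alg:lazy}
\begin{algorithmic}[1]
\State \textbf{Initialize}: an empty list $D_x$ and $n_x=0$ for every triple $x$
\For{episode $t=1,\dots,T$}
\State With $\bar V_{H+1}=0$, compute for $h=H,\dots,1$ and all $x=(h,s,a)$
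\[
\bar Q(x)=\min\big\{H-h+1,\ \ip{\hat q_x}{r_x+\bar V_{h+1}}+H\sqrt{L/n_x}\big\},\qquad \bar V_h(s)=\max_a\bar Q(h,s,a),
\]
\Statex\hspace{\algorithmicindent}where $\bar Q(x)=H-h+1$ if $n_x=0$
\State Play the policy $\pi^t$ that is greedy for $\bar Q$, breaking ties in a fixed order
\State If the episode is settled, append the outcome of each visited triple $x$ to $D_x$
\State For each $x$ with $|D_x|\in G$, set $n_x=|D_x|$ and let $\hat q_x$ be the empirical law of $D_x$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical guarantee.} The following theorem is proved in Appendix~\ref{app:lazy}.

\begin{theorem}\label{thm:lazy}
With probability at least $1-\delta$, Algorithm~\ref{alg:lazy} satisfies
\[
\PR(T)\le(m-1)H\big(1+HSA|G|\big)+15H^2\sqrt{SATL}.
\]
\end{theorem}

To recover \eqref{eq:target}, note that the first term is $O((m-1)H^2SA\log\log T)$. The parameter $\alpha$, defined below, is at least $\log(HSAT/\delta)$. Hence $L\le3S\alpha$, and the second term is $O(H^2S\sqrt{AT\alpha})$. Since $d^*\le1$, each term is dominated by its counterpart in \eqref{eq:target}.

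For $m=1$ and $A\ge2$ we have $S\lesssim\log|\Pi|$, so the bound is $O\big(H^2\sqrt{SAT(\log|\Pi|+\log(HSAT/\delta))}\big)$. This implies the bound of NTA's Theorem 4; the case $A=1$ is trivial. Algorithm~\ref{alg:lazy} also runs in polynomial time.

\subsection{Policy elimination}\label{sec:ape}

APE-OVE is given two further inputs. The first is a class $\{P_\theta:\theta\in\Theta\}$ of distributions on $\mathcal B$ that contains every $g_x$. It sets $\alpha=\log(\mathcal N HSAT/\delta)$, where $\mathcal N$ is the $1/T$-bracketing number of the class; our upper bound uses only $\mathcal N\ge1$. The second is $d^*$, the smallest nonzero probability with which a policy in $\Pi$ visits a triple in the induced MDP.

\paragraph{Algorithm.} We restate NTA's Algorithms 3--6, with rounding made explicit. Let $\bar T$ be the least integer $t\ge3$ with $(m-1)\log\log t+t\ge T/(HSAB)$. For a constant $c_0>0$ and a scale $R$ specified below, put
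\[
K=\lceil\log_2\log_2\bar T\rceil+1,\quad T_k=\lceil\bar T^{1-2^{-k}}\rceil,\quad u=c_0H^2\log\frac{SABHK}{\delta},\quad \epsilon_k=R\sqrt{\frac{\alpha}{d^*T_k}}.
\]
Start from $\Pi^1=\Pi$. Epoch $k=1,\dots,K$ uses fresh data and performs the following two steps for $h=1,\dots,H$ in turn.
\begin{itemize}
\item \textbf{Explore layer $h$.} For every $x=(h,s,a)$ and $b$, choose $\pi^{x,b}\in\Pi^k$ to maximize the optimistic probability of arriving at $x$ and seeing $b$. This probability is computed from the kernels $q_y^{\theta_y}$ of the earlier layers and from $P_\theta(b)$, taking the supremum over all $\theta_y\in\Theta_y$ and $\theta\in\Theta$. Play $\pi^{x,b}$ for $m-1+T_k$ episodes, and record step $h$ of the last $T_k$.
\item \textbf{Estimate layer $h$.} Let $N(x,b,s')$ be the recorded counts, with marginals $N(x,b)$ and $N(x)$. Let $\Theta_x$ be the set of $\theta$ whose log-likelihood $\sum_bN(x,b)\log P_\theta(b)$ is within $\alpha$ of the supremum.\footnote{NTA's Algorithm 4 omits the logarithm. Their Algorithm 1 and their analysis include it, and so do we.} Define
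\[
\hat P(s'|x,b)=\begin{cases}N(x,b,s')/N(x,b)&\text{if }N(x,b,s')>u,\\0&\text{otherwise,}\end{cases}
\qquad q_x^\theta(b,s')=P_\theta(b)\hat P(s'|x,b).
\]
\end{itemize}
The kernel $q_x^\theta$ has total mass at most one. The missing mass earns nothing, which encodes NTA's absorbing state and truncated reward. At the end of the epoch the learner computes
\[
\bar V_h^\pi(s)=\sup_{\theta\in\Theta_x}\ip{q_x^\theta}{r_x+\bar V_{h+1}^\pi},\qquad x=(h,s,\pi_h(s)),
\]
and keeps in $\Pi^{k+1}$ those $\pi\in\Pi^k$ for which $\bar V_1^\pi(s_1)$ is within $\epsilon_k$ of the maximum over $\Pi^k$. Play stops after $T$ episodes. The $K$ epochs suffice: since $T_{K-1},T_K\ge\bar T/2$, their total length is at least $HSAB((m-1)K+\bar T)\ge T$.

\paragraph{Theoretical guarantee.} NTA's pseudocode takes $R=cH^2SAB$. Their proof that $\pi^*$ survives, however, incurs an error that includes $H^2(SAB+H)\sqrt{\alpha/(d^*T_k)}$. We treat both scales.

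\begin{theorem}\label{thm:ape}
Let $c$ be a constant that is large enough in terms of $c_0$. Suppose that either
\begin{enumerate}
\item[(a)] $R=cH^2(SAB+H)$; or
\item[(b)] $R=cH^2SAB$, and at least one of $H\le SA^2B$ and $T_1\ge H^4\alpha/d^*$ holds.
\end{enumerate}
Then, with probability at least $1-\delta$, APE-OVE satisfies
\[
\PR(T)\lesssim\Big[(m-1)H^2SAB+H^{3/2}\sqrt{SAB}\,(HSAB+H^2)\sqrt{T\alpha/d^*}\Big]\log\log T,
\]
and in particular \eqref{eq:target}.
\end{theorem}

The proof is in Appendix~\ref{app:ape}. Case (a) needs none of NTA's thresholds on $T$. In case (b) some extra condition is unavoidable, as we show in Appendix~\ref{app:radius}.

\begin{proposition}\label{prop:radius}
Fix $c,c_0>0$ and $\delta\in(0,1)$, and let $R=cH^2SAB$. For even $H\to\infty$ there are instances with $S=m=d^*=1$, $A=B=2$ and $T=H^7$ on which APE-OVE has $\PR(T)=\Omega(H^8)$ with probability tending to one. On these instances the right side of \eqref{eq:target} is $\tilde O(H^7)$.
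\end{proposition}

NTA's thresholds on $T$ are $\tilde O(H^5)$ for these parameters, so they do not exclude the example.

\section{Discussion}

With deterministic policies, policy regret against a consistent opponent reduces to regret in an MDP with a price for switching, and elementary tools give the $\sqrt T$ rate. Two questions remain. \underline{First}, we have not optimized the dependence on $H$ and $S$. The learning term of Theorem~\ref{thm:lazy} exceeds the single-agent rate $\sqrt{H^3SAT}$ by about $\sqrt{HS}$, and variance-based bonuses may reduce this gap. \underline{Second}, both proofs use the fact that only finitely many opponent distributions matter. A learner with randomized policies would face a continuum of them, and our arguments do not cover that case.

\appendix

\section{Missing proofs for Section~\ref{sec:red}}\label{app:red}

\begin{proof}[Proof of Lemma~\ref{lem:mdp}]
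For $x=(h,s,a)$, take any $\pi$ with $\pi_h(s)=a$ and set $g_x=f([\pi]^m)_h(\cdot|s)$. By consistency, the choice of $\pi$ does not matter. In a settled episode the opponent plays $f([\pi^t]^m)$, so outcomes have the laws $q_x$. The stated recursion is then the Bellman equation for the pair $(\pi,f([\pi]^m))$.

For the second claim, in a settled episode the learner's value is $V_1^{\pi^t}(s_1)$. Since $t\ge m$, any comparator $\pi$ has value $V_1^\pi(s_1)\le V_1^{\pi^*}(s_1)$. Every episode outside $I$ contributes at most $H$.
\end{proof}

\section{Missing proofs for Section~\ref{sec:alg}}

\subsection{Support lemmas}

We use three textbook facts. Theorem~\ref{thm:lazy} needs only the first.
\begin{itemize}
\item \textbf{Hoeffding--Azuma.} If $Z_1,\dots,Z_n$ are adapted to $(\mathcal F_i)$ and lie in an interval of length $M$, then $\sum_i(\E[Z_i|\mathcal F_{i-1}]-Z_i)$ exceeds $M\sqrt{nz}$ with probability at most $e^{-2z}$.
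\item \textbf{Chernoff.} A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
\item \textbf{Relative entropy} \citep[Chapters 2 and 11]{ct}. If $\hat q$ is the empirical law of $n$ independent draws from a law $q$ on $M$ points, then $\Pr[n\KL(\hat q\|q)>z]\le(n+1)^Me^{-z}$. Taking marginals does not increase $\KL$, and $\|p-q\|_1\le\sqrt{2\KL(p\|q)}$ (Pinsker).
\end{itemize}
Both algorithms record outcomes only in settled episodes, and they decide to record before seeing the outcome. By Lemma~\ref{lem:mdp}, we may therefore draw in advance an i.i.d.\ sequence from $q_x$ for each $x$, and let each recorded visit to $x$ read the next entry \citep[cf.][Section 4.6]{ls}. For APE-OVE we draw new sequences for each epoch. A union bound over prefix lengths then handles the random sample sizes.

\subsection{Proof of Theorem~\ref{thm:lazy}}\label{app:lazy}

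\begin{proof}
If $T<SA$, then $\PR(T)\le HT\le H\sqrt{SAT}$. So assume $\tau\ge1$.

\paragraph{Counting unsettled episodes.} The policy can change only when some $n_x$ changes, which happens at most $HSA|G|$ times. Each run of a constant policy contains at most $m-1$ unsettled episodes. By Lemma~\ref{lem:mdp}, these account for the first term of the bound. It remains to sum $\gap(\pi^t)$ over the settled episodes.

\paragraph{Optimism.} Fix $x$, $n\le T$ and $v\in\{0,H-1\}^{\mathcal S}$, and let $\hat q$ be the empirical law of the first $n$ draws from $q_x$. By Hoeffding's inequality,
\begin{equation}\label{eq:conc}
|\ip{\hat q-q_x}{r_x+v}|\le H\sqrt{L/n}
\end{equation}
except with probability $2e^{-2L}$. There are at most $HSAT\,2^S$ choices, so the event $E$ that \eqref{eq:conc} holds for all of them has probability at least $1-\delta/2$. The left side is convex in $v$, so on $E$ the inequality holds for every $v\in[0,H-1]^{\mathcal S}$.

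Mark quantities at the start of episode $t$ with a superscript $t$, and define
\[
\Delta_t(x)=\bar Q^t(x)-\ip{q_x}{r_x+\bar V^t_{h+1}}.
\]
Both terms lie in $[0,H-h+1]$, so $|\Delta_t|\le H$ always. On $E$, the definition of $\bar Q^t$ gives
\begin{equation}\label{eq:surplus}
0\le\Delta_t(x)\le2H\sqrt{L/\max\{1,n_x^t\}}.
\end{equation}
Hold $\Delta_t$ fixed, and let $x_1,\dots,x_H$ be the triples visited by a policy $\pi$ in the induced MDP. Since $\bar Q^t(x_h)\le\bar V_h^t(s_h)$, telescoping gives
\[
\E_\pi\sum_h\Delta_t(x_h)\le\bar V_1^t(s_1)-V_1^\pi(s_1),
\]
with equality for the greedy policy $\pi^t$. On $E$, the case $\pi=\pi^*$ shows that $V_1^{\pi^*}(s_1)\le\bar V_1^t(s_1)$. The case $\pi=\pi^t$ then yields $\gap(\pi^t)\le\E_{\pi^t}\sum_h\Delta_t(x_h)$.

Let $Z_t$ be the sum of $\Delta_t$ along the trajectory of episode $t$ if that episode is settled, and let $Z_t=0$ otherwise. Then $|Z_t|\le H^2$. By Hoeffding--Azuma and $e^{-2L}\le\delta/2$, with probability at least $1-\delta$ the event $E$ holds and
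\begin{equation}\label{eq:azuma}
\sum_{t\text{ settled}}\gap(\pi^t)\le\sum_t\E[Z_t\mid\text{episodes before }t]\le\sum_tZ_t+2H^2\sqrt{TL}.
\end{equation}

\paragraph{Summing over the grid.} Let $w(N)$ be the value of $\max\{1,n_x\}^{-1/2}$ at the start of an episode with $|D_x|=N$. If $N\ge\lambda_j$, then $n_x\ge\lceil\lambda_j\rceil$, so $w(N)\le\lambda_j^{-1/2}$. The interval $[\lambda_{j+1},\lambda_j)$ contains at most $\lambda_j$ integers. The grid is chosen so that $\lambda_j/\sqrt{\lambda_{j+1}}=2^{1-j}\sqrt\tau$ and $\lambda_0=\tau/2$. Hence, for every $M$,
\[
\sum_{N=0}^{M-1}w(N)\le1+\sum_{j\ge0}\frac{\lambda_j}{\sqrt{\lambda_{j+1}}}+\frac{M}{\sqrt{\lambda_0}}\le5\sqrt\tau+M\sqrt{2/\tau}.
\]
A triple is visited at most once per episode, so its successive recorded visits see $N=0,1,2,\dots$. There are $HSA$ triples and at most $HT$ recorded visits in total. By \eqref{eq:surplus},
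\[
\sum_tZ_t\le2H\sqrt L\,\big(5HSA\sqrt\tau+HT\sqrt{2/\tau}\big)\le13H^2\sqrt{SATL}.
\]
Substituting this into \eqref{eq:azuma} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ape}}\label{app:ape}

If $T<HSAB$, the bound $\PR(T)\le HT\le H\sqrt{HSABT}$ suffices. So assume $T\ge HSAB$. Then $\bar T\le\min\{T,3T/(HSAB)\}$, $K\le T$ and $u\le2c_0H^2\alpha$. Recall also that $e^{-\alpha}\le\delta/(HSAT)$.

\begin{lemma}[Uniform policy evaluation]\label{lem:eval}
Let $\eta_k=SB\alpha/(d^*T_k)$. With probability at least $1-\delta$, for every completed epoch $k$ and every $\pi\in\Pi^k$,
\[
|\bar V_1^\pi(s_1)-V_1^\pi(s_1)|\lesssim\min\{H,\ H^2\sqrt{\eta_k}+H^4\eta_k\},
\]
with a constant that depends only on $c_0$.
\end{lemma}

\begin{proof}
Both values lie in $[0,H]$. This settles the epochs with $d^*T_k<16\alpha$, where $\eta_k>1/16$. Consider the remaining epochs. Say that $\pi$ \emph{reaches} $x$ if it arrives at $x$ with positive probability under the kernels $q_y^{\theta_y}$, for some choice of $\theta_y\in\Theta_y$. This depends only on the layers before $x$, so it is decided before the layer of $x$ is explored.

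\paragraph{Reached triples are well sampled.} Fix $b_0$ such that $P_\theta(b_0)>0$ for some $\theta\in\Theta$. If some policy in $\Pi^k$ reaches $x$, then so does the maximizer $\pi^{x,b_0}$. Each $q_y^\theta$ is supported on observed outcomes, which almost surely lie in the support of $q_y$. Thus $\pi^{x,b_0}$ visits $x$ with positive probability in the induced MDP, and hence with probability at least $d^*$. Apply Chernoff's bound to its $T_k$ recorded episodes, conditionally on the past. Except with probability $e^{-2\alpha}$,
\begin{equation}\label{eq:count}
N(x)\ge d^*T_k/2.
\end{equation}
There are at most $HSAT$ pairs $(k,x)$, so these failure probabilities sum to at most $\delta/2$.

\paragraph{Well-sampled triples are well estimated.} Let $\hat q_x$ be the empirical law of the recorded outcomes at $x$, and let $\hat g_x$ be its marginal on $\mathcal B$. Apply the relative entropy bound with $z=5SB\alpha$. For $n\le T$ we have $n+1\le e^{2\alpha}$, so each choice of $(k,x,n)$ fails with probability at most $e^{-3\alpha}$. There are at most $HSAT^2$ choices. Therefore, except with probability $\delta/2$, whenever $N(x)\ge1$,
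\[
N(x)\KL(\hat g_x\|g_x)\le N(x)\KL(\hat q_x\|q_x)\le5SB\alpha.
\]
The log-likelihood of any $\theta\in\Theta_x$ is at least that of $g_x$ minus $\alpha$. Equivalently,
\[
N(x)\KL(\hat g_x\|P_\theta)\le N(x)\KL(\hat g_x\|g_x)+\alpha\le6SB\alpha.
\]
The measure $\hat g_x(b)\hat P(s'|x,b)$ is $\hat q_x$ with at most $SB$ atoms removed, each of mass at most $u/N(x)$. So if $x$ is reached by a policy in $\Pi^k$ and $\theta\in\Theta_x$, Pinsker's inequality and \eqref{eq:count} give
\begin{equation}\label{eq:l1}
\|q_x^\theta-q_x\|_1\le\|P_\theta-\hat g_x\|_1+\frac{SBu}{N(x)}+\|\hat q_x-q_x\|_1\le\gamma,\qquad\text{where }\gamma\lesssim\sqrt{\eta_k}+H^2\eta_k.
\end{equation}

\paragraph{Errors add over the layers.} Fix $\pi\in\Pi^k$. Let $\Gamma_h$ be the largest value of $|\bar V_h^\pi(s)-V_h^\pi(s)|$ over the states $s$ for which $\pi$ reaches $x=(h,s,\pi_h(s))$. Set $\Gamma_h=0$ if there is no such state or if $h=H+1$. For such an $x$ and any $\theta\in\Theta_x$, Lemma~\ref{lem:mdp} gives
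\[
\ip{q_x^\theta}{r_x+\bar V_{h+1}^\pi}-V_h^\pi(s)=\sum_{b,s'}q_x^\theta(b,s')(\bar V_{h+1}^\pi-V_{h+1}^\pi)(s')+\ip{q_x^\theta-q_x}{r_x+V_{h+1}^\pi}.
\]
The sum vanishes for $h=H$, and otherwise it involves only states that $\pi$ reaches. Its absolute value is thus at most $\Gamma_{h+1}$. The last term is at most $H\gamma$ in absolute value, by \eqref{eq:l1}. Taking the supremum over $\theta$ yields $\Gamma_h\le\Gamma_{h+1}+H\gamma$, and so $\Gamma_1\le H^2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ape}]
We first check that the error in Lemma~\ref{lem:eval} is at most $\epsilon_k/2$ for large $c$. Since $\min\{H,H^4\eta_k\}\le\sqrt{H^5\eta_k}$, the error is $O\big(H^{5/2}\sqrt{SB}\sqrt{\alpha/(d^*T_k)}\big)$. The factor $H^{5/2}\sqrt{SB}$ is always at most $H^2(SAB+H)$, and it is at most $H^2SAB$ when $H\le SA^2B$. If instead $T_1\ge H^4\alpha/d^*$, then both $H^2\sqrt{\eta_k}$ and $H^4\eta_k$ are at most $H^2SB\sqrt{\alpha/(d^*T_k)}$. This covers all the cases.

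By induction on $k$, the policy $\pi^*$ is never eliminated, and every $\pi\in\Pi^{k+1}$ has $\gap(\pi)\le2\epsilon_k$. Apply Lemma~\ref{lem:mdp} with $I$ the set of recorded episodes. Using $T_1\le2\sqrt{\bar T}$ and $T_k/\sqrt{T_{k-1}}\le2\sqrt{\bar T}$, we get
\begin{align*}
\PR(T)&\le(m-1)H^2SABK+HSAB\Big(HT_1+\sum_{k=2}^K2T_k\epsilon_{k-1}\Big)\\
&\lesssim K\Big[(m-1)H^2SAB+HSAB\,R\sqrt{\bar T\alpha/d^*}\Big].
\end{align*}
The theorem follows from $\bar T\le3T/(HSAB)$, $R\le cH^2(SAB+H)$ and $K\lesssim\log\log T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:radius}}\label{app:radius}

Neither theorem depends on this subsection.

\begin{proof}
There is one state, which we omit from the notation, so $d^*=1$. Action $1$ pays $1$ and action $2$ pays $0.9$. At every step the opponent answers action $a$ with the distribution $\nu_a$, where $\nu_1=(1-1/H,\,1/H)$ and $\nu_2=(1,0)$. This opponent is consistent. Take $\{\nu_1,\nu_2\}$ as the model class. Then $\alpha=O(\log H)$, so \eqref{eq:target} is $\tilde O(H^7)$. Also $T_1=H^3/2$ and $\epsilon_1=O(\sqrt{H\log H})$, and $3H^2\le u<T_1$ for large $H$.

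Consider the first epoch. By induction on $h$, each action is recorded at least $T_1$ times at step $h$. Indeed, the transitions with $(a,b)=(2,1)$ in the earlier layers are kept. Hence some policy reaches $(h,a)$, and $\pi^{(h,a),1}$ must play $a$ at step $h$.

Given the exploration policies of layer $h$, the count of $(a,b)=(1,2)$ is binomial with mean between $H^2/2$ and $2H^2$. By Chebyshev's inequality and a union bound, with probability $1-O(1/H)$ this count lies in $[1,3H^2]$ for every $h$. In that case $\nu_2$ is excluded at $(h,1)$, and the outcome $b=2$ is truncated. Each use of action $1$ then loses at least a $1/H$ fraction of the mass in the model.

A policy that plays action $2$ at most $H/10$ times therefore has estimated value at most
\[
0.09H+\sum_{i=1}^H(1-1/H)^i\le0.09H+(1-e^{-1})H<0.73H.
\]
The policy that always plays action $2$ has estimated value $0.9H$. Since $\epsilon_1=o(H)$, every policy in $\Pi^2$ plays action $2$ more than $H/10$ times, and so has gap at least $H/100$. The first epoch lasts $2H^4$ episodes, whence $\PR(T)\ge(H^7-2H^4)H/100$.
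\end{proof}

\end{document}
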